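\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\renewcommand{\top}{{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{{\bm 1}}
\newcommand{\col}{\operatorname{col}}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of Event-triggered Optimal Output Consensus for
Linear Multi-agent Systems over Balanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Tang, Liu,
Li, and Zhu on optimal output consensus with event-triggered control and
communication. The agents are minimal single-input single-output linear
systems with no zero at the origin, the costs are strongly convex with
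bounded curvature, and the digraph is strongly connected and
weight-balanced. Under explicit conditions on the gains and triggering
thresholds, each agent's inter-event times have a positive lower bound along
each trajectory, and the outputs approach the optimum exponentially up to an
error proportional to the constant parts of the thresholds. Our conditions
are weaker than the original ones. The proof uses one dissipation inequality
and one elementary lemma that serves both triggering rules, with no
orthogonal decomposition and no case distinction on the thresholds.
\end{abstract}

\section{Introduction}

In an optimal output consensus problem, the outputs of a network of dynamic
agents must agree on the minimizer of a sum of local costs
\cite{yang}. For single integrators over weight-balanced digraphs,
continuous-time algorithms of proportional-integral type were analyzed in
\cite{gharesifard,kia}. High-order agents can be treated by an embedded
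design, in which such an algorithm generates a reference and a local
feedback tracks it \cite{tang2019,tang2021}.

Event-triggered mechanisms replace continuous transmission or actuation by
updates that occur when a sampling error reaches a threshold
\cite{nowzari2019}. Thresholds of the form $c_0+c_1e^{-\gamma t}$ were used
for average consensus by Seyboth, Dimarogonas, and Johansson \cite{seyboth},
who excluded Zeno behavior by comparing the growth of the sampling error
with the threshold. Event-triggered communication for distributed
optimization was studied in \cite{kia} for integrators and in \cite{li2021}
for heterogeneous linear agents. Tang, Liu, Li, and Zhu \cite{source} let
both the transmissions and the actuator updates be triggered, at different
rates. Their Theorem~1 asserts a positive minimum inter-event time together
with practical or exact convergence.

The proof in \cite{source} is the only one known to us. Following
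\cite{tang2021}, it splits the state of the generator into consensus and
disagreement parts by an orthogonal transformation. It then carries out
separate Lyapunov estimates for the sampled generator and for the plants,
the latter driven by the derivative of the reference. Finally, it bounds the
inter-event times in four cases, two of which lead to a transcendental
equation.

We show that much less is needed. The generator satisfies a dissipation
inequality whose two cross terms are absorbed in the same way, because both
the gradient and the Laplacian are cocoercive. When errors are measured from
the equilibrium, the generator and the plants become systems of one type,
and a single comparison estimate bounds their states and velocities. A
one-line inequality then converts a velocity bound into a minimum
inter-event time.

Several ingredients are known. Quadratic functions of the type used in
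Lemma~\ref{lem:gen} appear in \cite{gharesifard,kia,source}, and
cocoercivity of the gradient is exploited in \cite{gharesifard,kia}. The
Cauchy--Schwarz estimate behind cocoercivity of the Laplacian occurs in the
proof of \cite[Theorem~2]{lichesi}; see also \cite{nowzari2016}.
Lemma~\ref{lem:basic} consists of a standard comparison argument
\cite{khalil} and a streamlined form of the idea of \cite{seyboth}. All of
these are proved below in the form needed, and no lemma of \cite{source} is
used.

This paper makes two contributions.
\begin{itemize}
\item We give a short proof of \cite[Theorem~1]{source} at full strength,
including existence of the solution for all time. Constant, vanishing, and
mixed thresholds are handled together.
\item Under the same standing assumptions, the proof allows smaller gains.
The cost condition number $\bar h/\underline h$ drops out of the bound on
$\alpha$, and the graph ratio $\lambda_N/\lambda_2$ enters the bound on
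$\beta$ linearly instead of quadratically.
\end{itemize}

Section~\ref{sec:form} describes the setting, and Section~\ref{sec:main}
states and proves the theorem. Section~\ref{sec:ex} works out an example,
and Section~\ref{sec:con} concludes. The two lemmas are proved in the
Appendix.

{\sl Notations}: We write $\|\cdot\|$ for the Euclidean norm and its induced
matrix norm, $\one$ for the vector of ones, and $\col(\cdot)$ for stacking.
An unindexed vector such as $z$ stacks its components $z_i$. Relations
involving time derivatives are understood almost everywhere.

\section{Problem Statement}\label{sec:form}

Agent $i\in\N=\{1,\dots,N\}$, where $N\ge2$, obeys
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,
\end{equation}
with $x_i\in\R^{n_i}$, $u_i,y_i\in\R$, and $(C_i,A_i,B_i)$ minimal. It holds
a cost $f_i\in C^2(\R)$. The agents communicate over a digraph $\mathcal G$
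with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ hears $j$. The
Laplacian $L$ is defined by $(Lp)_i=\sum_ja_{ij}(p_i-p_j)$. The standing
assumptions are those of \cite{source}.

\begin{ass}\label{a1}
There are constants with
$0<\underline h\le f_i''(s)\le\bar h$ for all $i\in\N$ and $s\in\R$.
\end{ass}

\begin{ass}\label{a2}
The digraph is strongly connected, and $\sum_ja_{ij}=\sum_ja_{ji}$ for all
$i\in\N$.
\end{ass}

By Assumption~\ref{a1}, $\sum_if_i$ has a unique minimizer $y^*$. The goal
is to steer every $y_i$ to $y^*$. By Assumption~\ref{a2}, $L\one=L^\top\one=0$
and
\begin{equation}\label{dirichlet}
p^\top Lp=\tfrac12\textstyle\sum_{i,j}a_{ij}(p_i-p_j)^2 .
\end{equation}
Hence the eigenvalues of $(L+L^\top)/2$ are
$0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, the range of $L$ is
$\one^\perp$, and $q^\top Lq\ge\lambda_2\|q\|^2$ for $q\perp\one$.

\begin{ass}\label{a3}
No agent has a transmission zero at the origin, that is, each matrix
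$\left[\begin{smallmatrix}A_i&B_i\\C_i&0\end{smallmatrix}\right]$ is
nonsingular.
\end{ass}

Thus there are unique $X_i$ and $U_i$ with $A_iX_i+B_iU_i=0$ and $C_iX_i=1$.

\section{Main Result}\label{sec:main}

The controller of \cite{source} has two layers. With continuous
communication, its upper layer is the optimal signal generator of
\cite{tang2021},
\begin{equation}\label{gen}
\dot z=-\alpha G(z)-\beta Lz-Lv,\qquad \dot v=\alpha\beta Lz,
\end{equation}
where $G(z)=\col(f_1'(z_1),\dots,f_N'(z_N))$.

Since $G(y^*\one)\perp\one$, there is $v^*$ with $Lv^*=-\alpha G(y^*\one)$.
Adding a multiple of $\one$, we arrange that $\one^\top v^*=\one^\top v(0)$.
Put
\[
p=z-y^*\one,\qquad q=(v-v^*)/\alpha,\qquad \zeta=\col(p,q),
\]
and $g=G(y^*\one+p)-G(y^*\one)$. Then \eqref{gen} reads
$\dot\zeta=F(\zeta)$, where
\[
F(\zeta)=\col\big(-\alpha(g+Lq)-\beta Lp,\ \beta Lp\big).
\]
Define the positive definite matrix $Q$ and the number $\mu$ by
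\[
\zeta^\top Q\zeta=\alpha\|p\|^2+\|p+q\|^2,\qquad
\mu=\tfrac{\alpha}{4}\min\{\underline h,\lambda_2\}.
\]

\begin{lem}\label{lem:gen}
Let Assumptions \ref{a1} and \ref{a2} hold, and let
\begin{equation}\label{gains}
\alpha\ge\max\Big\{1,\frac{3\bar h}{\lambda_2}\Big\},\qquad
\beta\ge\frac{6\alpha^2\lambda_N}{\lambda_2}.
\end{equation}
Then $\zeta^\top QF(\zeta)\le-\mu\,\zeta^\top Q\zeta$ whenever $q\perp\one$.
\end{lem}

For the lower layer, take $K_{i1}$ with $\hat A_i=A_i+B_iK_{i1}$ Hurwitz,
and set $K_{i2}=U_i-K_{i1}X_i$. Let $P_i>0$ solve
$\hat A_i^\top P_i+P_i\hat A_i=-2I$, and let $\lambda_{P_i}$ be its largest
eigenvalue. Write
\[
\tilde u_i=K_{i1}x_i+K_{i2}z_i,\qquad s_i=\col(z_i,v_i)
\]
for the two signals that agent $i$ samples. The event-triggered controller
is
\begin{equation}\label{ctr}
\begin{split}
u_i(t)&=\tilde u_i(t_k^i),\qquad t\in[t_k^i,t_{k+1}^i),\\
\dot z&=-\alpha G(z)-\beta L\tilde z-L\tilde v,\qquad
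\dot v=\alpha\beta L\tilde z,
\end{split}
\end{equation}
where $\col(\tilde z_i,\tilde v_i)=s_i(\tilde t_k^i)$ on
$[\tilde t_k^i,\tilde t_{k+1}^i)$. Starting from $t_0^i=\tilde t_0^i=0$, the
event times are
\begin{align}
t_{k+1}^i&=\inf\{t>t_k^i:\ |\tilde u_i(t)-\tilde u_i(t_k^i)|\ge\theta(t)\},
\label{rule1}\\
\tilde t_{k+1}^i&=\inf\{t>\tilde t_k^i:\
\|s_i(t)-s_i(\tilde t_k^i)\|\ge\tilde\theta(t)\},\label{rule2}
\end{align}
with $\inf\emptyset=\infty$ and thresholds
\[
\theta(t)=c_0+c_1e^{-\gamma t},\qquad
\tilde\theta(t)=\tilde c_0+\tilde c_1e^{-\tilde\gamma t}.
\]

We can now state the result.

\begin{thm}\label{thm}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{gains} hold. Let
$c_0\ge\tilde c_0\ge0$ and $c_1,\tilde c_1\ge0$, with $c_0+c_1>0$ and
$\tilde c_0+\tilde c_1>0$, and let
\begin{equation}\label{rates}
0<\gamma\le\tilde\gamma<\mu,\qquad \gamma<\min_i1/\lambda_{P_i}.
\end{equation}
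Then, from every initial state, the closed loop \eqref{plant},
\eqref{ctr}--\eqref{rule2} has a unique solution on $[0,\infty)$, and this
solution has the following properties.
\begin{itemize}
\item[a)] For some $\tau_{\min}>0$, any two consecutive events of the same
agent under the same rule are more than $\tau_{\min}$ apart.
\item[b)] For all $i\in\N$ and $t\ge0$,
\[
|y_i(t)-y^*|\le\kappa(c_0+\tilde c_0)+\rho e^{-\gamma t},
\]
where $\kappa$ and $\rho$ are constants and $\kappa$ is independent of the
initial state and of the threshold parameters.
\item[c)] If $c_0=\tilde c_0=0$, every $y_i$ converges to $y^*$
exponentially.
\end{itemize}
\end{thm}

The proof applies the next lemma to each of the two layers.

\begin{lem}\label{lem:basic}
Let $\gamma>0$, and let $\xi$ and $s$ be locally Lipschitz functions on
$[0,T)$, where $T\le\infty$.
\begin{itemize}
\item[i)] Suppose $\dot\xi=\Phi(\xi)+d$ and, along $\xi$,
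\begin{gather*}
\xi^\top P\Phi(\xi)\le-\nu\,\xi^\top P\xi,\qquad
\|\Phi(\xi)\|\le\ell\|\xi\|,\\
\|d\|\le\delta_0+\delta_1e^{-\gamma t},
\end{gather*}
with $P>0$, $\nu>\gamma$, and $\ell,\delta_0,\delta_1\ge0$. Then
\[
\|\xi\|+\|\dot\xi\|\le\kappa\delta_0+\rho e^{-\gamma t},
\]
where $\kappa$ depends only on $P,\nu,\ell$, and $\rho$ depends only on
these and $\gamma,\delta_1,\xi(0)$.
\item[ii)] Let $\theta(t)=c_0+c_1e^{-\gamma t}$ with $c_0,c_1\ge0$ and
$c_0+c_1>0$. Suppose $\|\dot s\|\le\kappa c_0+\rho e^{-\gamma t}$ with
$\kappa,\rho\ge0$. If $0\le t<t+\tau<T$ and
$\|s(t+\tau)-s(t)\|\ge\theta(t+\tau)$, then
\[
\tau\ge\Big(\gamma+\kappa+\frac{\rho}{c_0+c_1}\Big)^{-1}.
\]
\end{itemize}
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm}]
Between events the vector field is globally Lipschitz. After the updates at
an event, every sampling error is strictly below its threshold, so the next
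event comes strictly later. This determines a unique, locally Lipschitz
solution on a maximal interval $[0,T)$, and $T$ can be finite only if
infinitely many events precede it. On $[0,T)$ the errors
$\bar u_i=u_i-\tilde u_i$, $\bar z=z-\tilde z$, and $\bar v=v-\tilde v$
satisfy
\[
|\bar u_i|\le\theta,\qquad \|\col(\bar z_i,\bar v_i)\|\le\tilde\theta .
\]
Below, $\kappa$ and $\rho$ are constants that may change from line to line.
Neither depends on $T$, and $\kappa$ is independent of the initial state and
of the threshold parameters.

\emph{The generator.} We have $q(t)\perp\one$, since $\one^\top\dot v=0$.
By \eqref{ctr},
\[
\dot\zeta=F(\zeta)+\col\big(\beta L\bar z+L\bar v,\ -\beta L\bar z\big),
\]
and the last term has norm at most $\kappa\tilde\theta$. Also
$\|F(\zeta)\|\le\kappa\|\zeta\|$, because $\|g\|\le\bar h\|p\|$. As
$\tilde\gamma<\mu$, Lemmas \ref{lem:gen} and \ref{lem:basic}\,i) give
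\begin{equation}\label{est1}
\|\zeta\|+\|\dot\zeta\|\le\kappa\tilde c_0+\rho e^{-\tilde\gamma t}.
\end{equation}

\emph{The plants.} Put $\xi_i=x_i-X_iy^*$. Since $\hat A_iX_i+B_iK_{i2}=0$
and $C_iX_i=1$,
\[
\dot\xi_i=\hat A_i\xi_i+B_i(K_{i2}p_i+\bar u_i),\qquad y_i-y^*=C_i\xi_i .
\]
By \eqref{est1} and $\gamma\le\tilde\gamma$, the input term has norm at most
$\kappa(c_0+\tilde c_0)+\rho e^{-\gamma t}$. Moreover,
$\xi_i^\top P_i\hat A_i\xi_i=-\|\xi_i\|^2
\le-\xi_i^\top P_i\xi_i/\lambda_{P_i}$. As $\gamma<1/\lambda_{P_i}$,
Lemma~\ref{lem:basic}\,i) gives
\begin{equation}\label{est2}
\|\xi_i\|+\|\dot\xi_i\|\le\kappa(c_0+\tilde c_0)+\rho e^{-\gamma t}.
\end{equation}

\emph{The events.} The sampled signals have derivatives
$\dot s_i=\col(\dot p_i,\alpha\dot q_i)$ and
$\dot{\tilde u}_i=K_{i1}\dot\xi_i+K_{i2}\dot p_i$. From \eqref{est1},
\eqref{est2}, $\tilde c_0\le c_0$, and $\gamma\le\tilde\gamma$,
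\[
\|\dot s_i\|\le\kappa\tilde c_0+\rho e^{-\tilde\gamma t},\qquad
|\dot{\tilde u}_i|\le\kappa c_0+\rho e^{-\gamma t}.
\]
Apply Lemma~\ref{lem:basic}\,ii) to $s_i$ with $\tilde\theta$, and to
$\tilde u_i$ with $\theta$. It bounds the gaps in all $2N$ event sequences
from below by a positive constant. Hence $T=\infty$, and a) holds with
$\tau_{\min}$ equal to half that constant. Items b) and c) follow from
\eqref{est2} and $y_i-y^*=C_i\xi_i$.
\end{IEEEproof}

\begin{rem}
As in \cite{source}, $\tau_{\min}$ may depend on the initial state. The
radius $\kappa(c_0+\tilde c_0)$ does not. If this radius is positive, each
output enters the interval of twice that radius about $y^*$ in finite time
and stays there.
\end{rem}

\begin{rem}\label{rem:norm}
The proof of \cite[Lemma~1]{source} bounds bilinear terms in $L$ by
$\lambda_N$ times the norms of their arguments. This is valid for undirected
graphs, but a balanced digraph can have $\|L\|>\lambda_N$, as in
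Section~\ref{sec:ex}. We use instead inequality \eqref{coL} below, which
holds on every balanced digraph.
\end{rem}

Theorem~\ref{thm} contains the original statement, with its original
constants.

\begin{cor}[{\cite[Theorem~1]{source}}]
Let Assumptions \ref{a1}--\ref{a3} hold, let $\eta>0$, and let
$c_0,c_1,\tilde c_0,\tilde c_1$ be as in Theorem~\ref{thm}. Then a)--c) hold
if, for all $i\in\N$,
\begin{gather*}
\alpha\ge\max\Big\{1,\frac{2\eta}{\min\{\underline h,\lambda_2\}},
\frac{6\bar h^2}{\underline h\lambda_2}\Big\},\\
\beta\ge\max\Big\{1,\frac{7\alpha^2\lambda_N^2}{\lambda_2^2}\Big\},\qquad
0<\tilde\gamma<\min\Big\{1,\frac\eta2\Big\},\\
0<\gamma<\min\Big\{1,\frac1{2\lambda_{P_i}},\tilde\gamma\Big\}.
\end{gather*}
\end{cor}

\begin{IEEEproof}
Since $\bar h\ge\underline h$ and $\lambda_N\ge\lambda_2$, the gains satisfy
\eqref{gains}. The second bound on $\alpha$ says that $\eta/2\le\mu$, so
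\eqref{rates} holds too.
\end{IEEEproof}

\section{Example}\label{sec:ex}

We compare the two sets of conditions on a network for which all constants
can be found by hand. Let $\mathcal G$ be the directed cycle on three nodes
with unit weights. Then $\lambda_2=\lambda_3=3/2$ and $LL^\top=L+L^\top$.
Thus $\|L\|=\sqrt3>\lambda_3$, as claimed in Remark~\ref{rem:norm}.

Take $f_1=\frac12(s-1)^2$, $f_2=(s-2)^2$, and $f_3=\frac12(s-3)^2$, so that
$\underline h=1$, $\bar h=2$, and $y^*=2$. Let agent~1 be a single
integrator with $K_{11}=-1$. Let agents 2 and 3 be double integrators with
position output and $K_{i1}=[-1\ \ {-2}]$. Then $K_{i2}=1$ for all $i$, and
\[
P_1=1,\quad P_2=P_3=\begin{bmatrix}3&1\\1&1\end{bmatrix},\quad
\max_i\lambda_{P_i}=2+\sqrt2 .
\]
Theorem~\ref{thm} admits $\alpha=4$, $\beta=96$, and
$\gamma=\tilde\gamma=1/4$. With $c_0=\tilde c_0=0$ and any
$c_1,\tilde c_1>0$, it gives $|y_i(t)-2|\le\rho e^{-t/4}$ and a positive
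minimum inter-event time. The conditions of \cite{source} require
$\alpha\ge16$, $\beta\ge1792$, and $\gamma<1/(4+2\sqrt2)\approx0.146$.

\section{Conclusion}\label{sec:con}

The event-triggered optimal output consensus theorem of \cite{source} has
been derived from one dissipation inequality and two applications of an
elementary lemma. Under the original standing assumptions, the argument
treats all admissible thresholds together and enlarges the range of gains
and decay rates for which the controller is guaranteed to work.

\appendix

\subsection{Proof of Lemma \ref{lem:gen}}

By the mean value theorem, $g_i=h_ip_i$ with
$h_i\in[\underline h,\bar h]$. Hence
\begin{equation}\label{cog}
p^\top g\ge\underline h\|p\|^2,\qquad \|g\|^2\le\bar h\,p^\top g .
\end{equation}
The Laplacian satisfies a similar inequality. By balance,
$(L^\top p)_j=\sum_{i\ne j}a_{ij}(p_j-p_i)$ and
$\sum_{i\ne j}a_{ij}=L_{jj}$. Also $L_{jj}\le\lambda_N$, as $L_{jj}$ is a
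diagonal entry of $(L+L^\top)/2$. The Cauchy--Schwarz inequality and
\eqref{dirichlet} give
\begin{equation}\label{coL}
\|L^\top p\|^2\le\lambda_N\textstyle\sum_{i,j}a_{ij}(p_j-p_i)^2
=2\lambda_N\,p^\top Lp .
\end{equation}
The two blocks of $F$ add up to $-\alpha(g+Lq)$, so
\begin{align*}
\alpha^{-1}\zeta^\top QF={}&-(\alpha+1)p^\top g-\beta p^\top Lp-q^\top Lq\\
&-q^\top g-(\alpha+1)p^\top Lq .
\end{align*}
We bound the two cross terms by Young's inequality with \eqref{cog} and
\eqref{coL}, using $\alpha+1\le2\alpha$ in the second:
\begin{align*}
|q^\top g|&\le\frac\alpha2\,p^\top g+\frac{\bar h}{2\alpha}\|q\|^2,\\
(\alpha+1)|p^\top Lq|&\le\beta\,p^\top Lp
+\frac{2\alpha^2\lambda_N}{\beta}\|q\|^2 .
\end{align*}
By \eqref{gains}, the coefficients of $\|q\|^2$ are at most $\lambda_2/6$
and $\lambda_2/3$. Since $q^\top Lq\ge\lambda_2\|q\|^2$, we obtain
\begin{align*}
\alpha^{-1}\zeta^\top QF
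&\le-\frac{\alpha+2}{2}\,\underline h\|p\|^2-\frac{\lambda_2}{2}\|q\|^2\\
&\le-\frac\mu\alpha\big[(\alpha+2)\|p\|^2+2\|q\|^2\big].
\end{align*}
The bracket is at least $\zeta^\top Q\zeta$, which proves the lemma.

\subsection{Proof of Lemma \ref{lem:basic}}

i) The function $r=\|P^{1/2}\xi\|$ is locally Lipschitz and satisfies
$\dot r\le-\nu r+\|P^{1/2}\|\|d\|$ almost everywhere. Indeed, where $r>0$
this follows from $r\dot r=\xi^\top P(\Phi+d)$, and at an interior zero of
$r$ the derivative vanishes if it exists. Integration gives
\[
r(t)\le r(0)e^{-\nu t}+\|P^{1/2}\|
\Big(\frac{\delta_0}{\nu}+\frac{\delta_1e^{-\gamma t}}{\nu-\gamma}\Big).
\]
The claim follows from $\nu>\gamma$, $\|\xi\|\le\|P^{-1/2}\|r$, and
$\|\dot\xi\|\le\ell\|\xi\|+\|d\|$.

ii) Put $M=\kappa+\rho/(c_0+c_1)$. Both $c_0$ and
$(c_0+c_1)e^{-\gamma t}$ are at most $\theta(t)$, so $\|\dot s\|\le M\theta$.
Since $\theta$ is nonincreasing and
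$\theta(t+\tau)\ge e^{-\gamma\tau}\theta(t)$,
\[
(1-\gamma\tau)\theta(t)\le\theta(t+\tau)\le\|s(t+\tau)-s(t)\|
\le M\tau\theta(t).
\]
Dividing by $\theta(t)>0$ gives $\tau\ge1/(\gamma+M)$.

\end{document}
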